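# Sinkhorn Treatment Effects with Unbounded Outcomes: The Exact Range of the Null Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn treatment effect (STE) is the Sinkhorn divergence between two counterfactual outcome distributions. Agarwal and Luedtke (2026) obtained an $n$-rate null limit for an estimator of it. They assume bounded outcomes and a remainder condition, which they verify when the nuisance estimators converge faster than $n^{-1/3}$. We remove both restrictions. For outcomes in $\mathbb R^d$, a modified estimator has the same limit under consistency and the usual product rate, provided the entropic self-transport operator of the null law is Hilbert–Schmidt. This condition is sharp whenever the covariates leave residual variation in the outcome. If it fails, there is no second-order influence function, and no test detects all effects of order $1/n$. We also show that the ordinary empirical Sinkhorn divergence in a randomized experiment has an $n$-rate null limit if and only if the same operator is trace class. All Gaussian laws satisfy both conditions, while Laplace and Student laws satisfy neither.

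## 1. Introduction

A treatment can change the distribution of an outcome without moving its mean. To detect such a change, one compares the laws $P_1$ and $P_0$ of the potential outcomes, using confounded observations $(X,A,Y)\sim P$. Doubly robust comparisons based on a fixed bounded kernel are well understood (Martinez-Taboada et al., 2023; Luedtke and Chung, 2024). To obtain a comparison that reflects the geometry of the outcome space, Agarwal and Luedtke (2026) proposed the Sinkhorn treatment effect
$$\mathscr S(P)=S_\varepsilon(P_1,P_0)=\mathrm{OT}_\varepsilon(P_1,P_0)-\tfrac12\mathrm{OT}_\varepsilon(P_1,P_1)-\tfrac12\mathrm{OT}_\varepsilon(P_0,P_0).$$
Here $\varepsilon>0$ is fixed, and the entropic optimal transport (EOT) cost is the following minimum over couplings:
$$\mathrm{OT}_\varepsilon(\nu,\nu')=\min_{\pi\in\Pi(\nu,\nu')}\int\tfrac12|y-y'|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\mid\nu\otimes\nu').$$

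Their main result (Thm. 4.1) concerns the null $P_1=P_0$. It states that $n$ times a second-order one-step estimator converges to a weighted sum of centered chi-squared variables. The outcome must lie in a ball, which excludes the Gaussian outcomes in their simulations. A von Mises remainder must also be $o_p(n^{-1})$. They verify this from $o_p(n^{-1/3})$ nuisance rates and a further continuity condition on the Hessian.

Compactness is also a limitation in the absence of confounding. Null limits of the empirical Sinkhorn divergence are known on finite sets (Bigot et al., 2019) and compact sets (González-Sanz et al., 2022; Goldfeld et al., 2024). The second-order calculus of Lavenant et al. (2024), Kokot and Luedtke (2025) and Saidi et al. (2026) is likewise set on compact spaces. First-order limits cover sub-Gaussian laws (Mena and Niles-Weed, 2019; del Barrio et al., 2023), but they degenerate under the null. Goldfeld et al. (2024) point out that their null theory excludes Gaussian laws, and González-Sanz and Hundrieser (2023) leave unbounded costs to future work. We know of no earlier null limit for the quadratic cost with unbounded support.

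We determine when such a limit holds. The answer depends on whether the density of the entropic self-coupling is square-integrable. Harchaoui et al. (2020) used square-integrability of an entropic density as one of several sufficient conditions in their study of a different statistic, the discrete Schrödinger bridge. For the STE it is both necessary and sufficient.

**Our Contributions.**

1. We characterize the nulls at which the STE has a second-order influence function, and give tail conditions with sharp constants.
2. We obtain the null limit of Agarwal and Luedtke under this condition, for a modified estimator that needs no remainder assumption and no $n^{-1/3}$ rates.
3. We construct a test that detects effects of order $1/n$ under this condition, and show that no test does so without it.
4. We derive null limits for doubly robust plug-in estimators, including a necessary and sufficient condition for the ordinary empirical Sinkhorn divergence.

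## 2. Background

**Notation.** Let $\mathcal P_2$ be the set of laws on $\mathbb R^d$ with finite second moment, and $\mathcal W_2$ the Wasserstein distance. We write $\nu f=\int f\,d\nu$ and $(u\oplus v)(y,y')=u(y)+v(y')$. The mean-zero subspace of $L^2$ is $L^2_0$. A kernel is identified with its integral operator, so its $L^2$ norm is the Hilbert–Schmidt norm. Constants $C$ do not depend on $n$ and may change between lines.

**Causal Setup.** We observe $Z=(X,A,Y)\sim P$, with $X$ in a Polish space, $A\in\{0,1\}$ and $Y\in\mathbb R^d$. The propensity score satisfies $e(a\mid x)\ge\eta>0$. Put
$$Q_af(x)=\mathbb E[f(Y)\mid A=a,X=x],\qquad P_af=\int Q_af\,dP_X .$$
Under consistency and no unmeasured confounding, $P_a$ is the law of the potential outcome $Y_a$. We assume $P_a\in\mathcal P_2$ and write $\mu=(P_1+P_0)/2$. The null hypothesis is $\mathscr H_0=\{P:P_1=P_0\}$.

The augmented inverse probability weighting operators
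$$M_af(Z)=\frac{1\{A=a\}}{e(a\mid X)}\{f(Y)-Q_af(X)\}+Q_af(X),\qquad \Delta=M_1-M_0,$$
are bounded from $L^2(\mu)$ to $L^2(P)$. We have $\Delta1=0$, and under the null $\Delta$ takes values in $L_0^2(P)$.

**Sinkhorn Divergence.** Let $k(y,y')=e^{-|y-y'|^2/2\varepsilon}$ and $k_y=k(y,\cdot)$. Let $\mathcal G$ be the reproducing kernel Hilbert space of $k$.

We use the following standard fact (Nutz, 2021, Thm. 4.2). For marginals in $\mathcal P_2$, the optimal coupling is the unique coupling whose density with respect to the product measure has the form $ke^{u\oplus v}$. The functions $u,v$ are integrable, and unique up to $(u+c,v-c)$.

Thus the optimal self-coupling of $\nu\in\mathcal P_2$ has density
$$\xi_\nu(y,y')=\frac{k(y,y')}{h_\nu(y)h_\nu(y')},\qquad\text{where}\quad h_\nu(y)=\int\frac{k(y,y')}{h_\nu(y')}\,d\nu(y').\tag{1}$$
The self-transport operator $T_\nu$ is the Markov operator on $L^2(\nu)$ with kernel $\xi_\nu$. It satisfies $0\preceq T_\nu\preceq I$ (Lem. A.1). We drop the subscript when $\nu=\mu$.

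**Higher-order Efficient Influence Function.** A *score* is a bounded $s\in L_0^2(P)$, and $P^{ts}=(1+ts)P$ for small $t$. At $P\in\mathscr H_0$, a second-order efficient influence function (EIF) is a symmetric degenerate kernel $\ddot{\mathscr S}_P\in L^2(P\otimes P)$ such that
$$\mathscr S(P^{ts})=\tfrac12t^2\langle s,\ddot{\mathscr S}_Ps\rangle+o(t^2)\qquad\text{for every score }s.$$
This is the notion of Robins et al. (2008) along linear paths, normalized as in Agarwal and Luedtke (2026).

## 3. Sinkhorn Treatment Effect on $\mathbb R^d$

Our results involve two conditions, which say that $T$ is Hilbert–Schmidt and trace class, respectively:
$$\iint\xi^2\,d\mu\,d\mu<\infty\quad\textbf{(HS)},\qquad\qquad\int\xi(y,y)\,d\mu(y)<\infty\quad\textbf{(TC)}.$$
Bounded support implies (TC), and (TC) implies (HS).

Since $\xi>0$, only constants satisfy $Tf=f$. Under (HS), the positive eigenvalues of $T$ on $L^2_0(\mu)$ can therefore be listed as $1>\theta_1\ge\theta_2\ge\cdots$, with orthonormal eigenfunctions $f_l$. Put $\kappa_l=\varepsilon\theta_l/(1-\theta_l^2)$.

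Our converses require that the covariates do not determine the outcome. Some such condition is needed, since $\Delta=0$ when $Y=X$.

**(R)** There are $a\in\{0,1\}$ and $c>0$ such that $\int\mathrm{Var}(f(Y)\mid A=a,X=x)\,dP_X(x)\ge c\,\mathrm{Var}_\mu(f)$ for all $f\in L^2(\mu)$.

Equivalently, the maximal correlation between $X$ and $Y_a$ is less than one.

**Theorem 3.1 (Second-order differentiability under the null).** *Let $P\in\mathscr H_0$. If (HS) holds, the second-order EIF exists and equals*
$$\ddot{\mathscr S}_P=\sum_l\kappa_l\,\Delta f_l\otimes\Delta f_l.\tag{2}$$
*If (R) holds and (HS) fails, no second-order EIF exists.*

For bounded outcomes, (2) is the spectral form of the kernel in Thm. 3.2 of Agarwal and Luedtke (2026). Proofs in that setting differentiate the entropic potentials in a uniform norm. The proof in Appx. B instead compares the dual objective with its quadratic approximation, using only a spectral gap.

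**Proposition 3.2 (Tail conditions).** *Let $\mu\in\mathcal P_2$ have mean $\bar y$.*

1. *(TC) holds if $\mu$ is Gaussian, or if $\int e^{|y-\bar y|^2/\varepsilon}d\mu<\infty$.*
2. *There is a law that fails (HS) although $\int e^{c|y|^2}d\mu<\infty$ for every $c<1/\varepsilon$.*
3. *(HS) implies*
$$\liminf_{r\to\infty}\frac{-\log\mu(|y|>r)}{r\sqrt{\log r}}\ge\frac2{\sqrt\varepsilon}.$$
4. *For each $K>0$ there is a density $p$ with $-\log p(y)\sim K|y|\sqrt{\log|y|}$ that satisfies (HS) if and only if $\varepsilon K^2>4d$, and (TC) if and only if $\varepsilon K^2>8d$.*

The proof is in Appx. E. Part 2 shows that the constant in part 1 is sharp, and that sub-Gaussianity does not suffice. Part 4, applied on a line, shows that the constant in part 3 is sharp.

## 4. Estimation of STE

We use two independent samples of size $n$. The first yields the nuisance estimators. The second, $Z_1,\dots,Z_n$, defines the empirical measure $\mathbb P_n$ and the U-statistic $\mathbb U_ng=\{n(n-1)\}^{-1}\sum_{i\ne j}g(Z_i,Z_j)$.

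### 4.1. One-Step Estimator

The nuisance estimators are a propensity score $\hat e\ge\eta$, conditional outcome laws $\hat Q_a$, and an estimate $\hat\mu\in\mathcal P_2$ of $\mu$. Let $\hat\Delta$ be $\Delta$ with $(\hat e,\hat Q_a)$ in place of $(e,Q_a)$.

We modify the second-order one-step estimator of Agarwal and Luedtke in two ways. First, we expand the divergence around the diagonal point $(\hat\mu,\hat\mu)$, where the plug-in and first-order terms vanish. Second, we regularize the estimated self-transport kernel so that, with high probability, it lies below the true kernel everywhere.

Choose $\tau=\tau_n\to0$ with $\tau_n\ge1/\log n$. Define a $\mathcal G$-valued feature map and its covariance operator by
$$\hat\phi(y)=\frac{k_y}{h_{\hat\mu}(y)+\tau},\qquad\hat C=\mathrm{Cov}_{\hat\mu}(\hat\phi).$$
We always have $\|\hat C\|<1$ (Appx. C). Set
$$\hat\ell(z,z')=\varepsilon\big\langle\hat\Delta\hat\phi(z),\,(I-\hat C^2)^{-1}\hat\Delta\hat\phi(z')\big\rangle_{\mathcal G},\qquad\mathscr U_n=\tfrac12\mathbb U_n\hat\ell .$$

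Let $\widehat{\mathscr S}$ be any estimator intended for use away from the null, such as the first-order one-step estimator. Our estimator is
$$\overline{\mathscr S}=\mathscr U_n\ \text{ if }\ \mathscr U_n\le n^{-3/4},\qquad\overline{\mathscr S}=\widehat{\mathscr S}\ \text{ otherwise.}$$

### 4.2. Inference Under Null

Fix any integer $m\ge1$ and define the nuisance errors
$$\delta_e=\|\hat e(1\mid\cdot)-e(1\mid\cdot)\|_{L^2(P_X)},\qquad\delta_Q=\max_a\Big\|\sup_{\|f\|_{C^m(\mathbb R^d)}\le1}|\hat Q_af-Q_af|\Big\|_{L^2(P_X)},$$
$$\delta_n=\mathcal W_2(\hat\mu,\mu)+\delta_e+\delta_Q+\sqrt n\,\delta_e\delta_Q .$$

**(N)** Either $\delta_n=o_p(\tau_n^{m+2})$, or else $\delta_n=o_p(1)$ and all true and fitted outcome laws are supported in one fixed ball.

The statement $\delta_n=o_p(1)$ is consistency together with the usual product rate. It implies (N) whenever $\tau_n$ decreases slowly enough. If $\delta_n=O_p(n^{-c})$ for some $c>0$, the choice $\tau_n=1/\log n$ works. No tail condition is placed on $\hat Q_a$.

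Let $(\lambda_j,\psi_j)$ be the eigenpairs of $\ddot{\mathscr S}_P$, with $\lambda_1\ge\lambda_2\ge\dots\ge0$. For independent standard normal variables $N_j$ and a score $s$, put
$$\Lambda_s=\sum_j\frac{\lambda_j}2\big\{(N_j+\langle s,\psi_j\rangle)^2-1\big\}.$$

**Theorem 4.1 (Null distribution).** *Let $P\in\mathscr H_0$, and suppose (HS) and (N) hold. Then*
$$n\overline{\mathscr S}=\frac n2\mathbb U_n\ddot{\mathscr S}_P+o_p(1)\ \xrightarrow{d}\ \Lambda_0=\sum_j\frac{\lambda_j}2(N_j^2-1).$$
*If the data are instead drawn from $P^{s/\sqrt n}$ for a score $s$, then $n\overline{\mathscr S}\xrightarrow{d}\Lambda_s$, and $\mathbb E\Lambda_s=\lim_n n\mathscr S(P^{s/\sqrt n})$.*

The proof is in Appx. C. For bounded outcomes (HS) is automatic, and we recover the conclusion of Agarwal and Luedtke's Thm. 4.1 without their remainder condition. For instance, errors $\delta_e\asymp n^{-0.45}$ and $\delta_Q\asymp n^{-0.1}$ are allowed.

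### 4.3. Formulation of Test

We calibrate with the multiplier bootstrap of Dehling and Mikosch (1994). Draw independent standard normal variables $N_i'$. Let $\hat q$ be the $(1-\alpha)$-quantile, given the data, of
$$\frac1{2(n-1)}\sum_{i\ne j}N_i'N_j'\,\hat\ell(Z_i,Z_j).$$
The test rejects when $n\mathscr U_n>\hat q$.

**Theorem 4.2 (Level and power).** *Suppose (N) holds.*

1. *Let $P\in\mathscr H_0$ satisfy (HS) and $\ddot{\mathscr S}_P\ne0$. The rejection probability tends to $\alpha$. There is a constant $C$ such that, for all $M>0$ and all scores with $\lim_n n\mathscr S(P^{s/\sqrt n})\ge M$, the limiting power under $P^{s/\sqrt n}$ is at least $1-C/M$.*
2. *Let $P\notin\mathscr H_0$. With probability tending to one, the test rejects and $\overline{\mathscr S}=\widehat{\mathscr S}$.*

By part 2, $\overline{\mathscr S}$ inherits any limit theorem that $\widehat{\mathscr S}$ satisfies at a fixed alternative. The next result shows that no procedure achieves part 1 without (HS), even with knowledge of the null law $P$.

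**Theorem 4.3 (Necessity).** *Let $P\in\mathscr H_0$ satisfy (R) but not (HS). For all $M,\delta>0$ there is a finite set $\Sigma$ of scores such that, for all large $n$, we have $\min_{s\in\Sigma}n\mathscr S(P^{s/\sqrt n})\ge M$, and every test based on $2n$ observations satisfies*
$$\min_{s\in\Sigma}P^{s/\sqrt n}(\text{reject})\le P(\text{reject})+\delta.$$

### 4.4. Plug-In Estimators

One can also evaluate the divergence directly at weighted empirical measures. This requires neither $\tau_n$ nor a switching rule. Augmented inverse probability weighting produces signed measures, so we use a ratio adjustment of the kind familiar from survey sampling.

Suppose $Q_a$ and $\hat Q_a$ have densities $q_a$ and $\hat q_a>0$ with respect to a common $\sigma$-finite measure. With $p_a(Z)=1\{A=a\}/\hat e(a\mid X)$, define probability vectors $W^a$ by
$$W^a_j\ \propto\ p_a(Z_j)\,\frac{\sum_{i\ne j}\hat q_a(Y_j\mid X_i)}{\sum_{i\ne j}p_a(Z_i)\,\hat q_a(Y_j\mid X_i)}.\tag{3}$$
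Let $\widetilde{\mathscr S}=S_\varepsilon(\sum_jW_j^1\delta_{Y_j},\sum_jW_j^0\delta_{Y_j})$.

Let $\widetilde{\mathscr S}^\circ$ be the same quantity with all three couplings constrained by $\pi_{ii}=0$. This is an analogue of a U-statistic. Zero-diagonal scaling was used for another purpose by Landa et al. (2021). Both estimators are well defined with probability tending to one.

Put $r_a(x,y)=q_a(y\mid x)/\int q_a(y\mid x')\,dP_X(x')$ and define $\hat r_a$ in the same way from $\hat q_a$. Let $\delta_r=\max_a\|\hat r_a-r_a\|_{L^2(P_X\otimes\mu)}$.

**(W)** $r_0,r_1\in L^2(P_X\otimes\mu)$ and $\delta_e+\delta_r+\sqrt n\,\delta_e\delta_r=o_p(1)$.

In a randomized experiment without covariates, (W) holds automatically. The estimator $\widetilde{\mathscr S}$ is then the ordinary Sinkhorn divergence between the empirical laws of the two arms.

**Theorem 4.4 (Null distribution of plug-in estimators).** *Let $P\in\mathscr H_0$ and suppose (W) holds.*

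1. *Under (HS), $n\widetilde{\mathscr S}^\circ\xrightarrow{d}\Lambda_0+b_P$, where $b_P$ is the finite constant in (D.6).*
2. *Under (TC), $n\widetilde{\mathscr S}\xrightarrow{d}\frac12\sum_j\lambda_jN_j^2$.*
3. *If there are no covariates and (TC) fails, then $n\widetilde{\mathscr S}\to\infty$ in probability.*

The proof is in Appx. D. For the laws of Prop. 3.2 with $4d<\varepsilon K^2\le8d$, the ordinary plug-in estimator therefore fails to attain rate $n$, while the debiased estimators attain it.

## 5. Finite-Sample Estimation

Suppose $\hat\mu$ has atoms $y_1,\dots,y_N$ and weight vector $\mathbf p$. One Sinkhorn computation gives $h_{\hat\mu}$, and hence $\hat\xi(y,y')=\langle\hat\phi(y),\hat\phi(y')\rangle$. Put
$$\mathbf G=(\hat\xi(y_i,y_j))_{ij},\qquad \mathbf v_y=(\hat\xi(y,y_i))_i,\qquad\mathbf B=\mathrm{diag}(\mathbf p)-\mathbf p\mathbf p^\top.$$
Summing the Neumann series gives
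$$\langle\hat\phi(y),(I-\hat C^2)^{-1}\hat\phi(y')\rangle=\hat\xi(y,y')+\mathbf v_y^\top\mathbf B\mathbf G\mathbf B\{I-(\mathbf G\mathbf B)^2\}^{-1}\mathbf v_{y'}.$$
Applying $\hat\Delta$ in each argument and multiplying by $\varepsilon$ yields $\hat\ell$. The plug-in estimators require no matrix inversion. They cost $O(n^2)$ density evaluations and $O(n^2)$ operations per Sinkhorn iteration.

## 6. Conclusion

Under (R), the Hilbert–Schmidt condition exactly describes where the STE has a second-order influence function and where effects of order $1/n$ can be detected. Within that range, ordinary doubly robust nuisance conditions suffice. We have not determined the slower rates that apply when (HS) fails. Nor have we studied root-$n$ efficiency at fixed alternatives with unbounded outcomes.

# Appendix

## A. Expansions of EOT without Compactness

For compact spaces, the lower bound in part 3 below is due to Feydy et al. (2019). The upper bound uses the gluing argument of Eckstein and Nutz (2022).

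**Lemma A.1 (Self-transport).** *Let $\nu,\nu'\in\mathcal P_2$.*

1. *The map $V_\nu g=g/h_\nu$ is a contraction from $\mathcal G$ to $L^2(\nu)$, with $V_\nu V_\nu^*=T_\nu$ and $V_\nu^*1=h_\nu$.*
2. *We have $\|h_\nu\|_{\mathcal G}=1$ and $\nu k_y\le h_\nu(y)\le1$ for all $y$.*
3. *We have $\frac\varepsilon2\|h_\nu-h_{\nu'}\|_{\mathcal G}^2\le S_\varepsilon(\nu,\nu')\le C\,\mathcal W_2(\nu,\nu')$, where $C$ depends only on a bound for the second moments.*

*Proof.* A symmetric Markov operator is a contraction. For bounded $f$ supported in some set $\{h_\nu\ge1/N\}$, put $Uf=\int f(y)k_y/h_\nu(y)\,d\nu(y)$. Then
$$\|Uf\|_{\mathcal G}^2=\langle f,T_\nu f\rangle\le\|f\|^2.$$
So $U$ extends to a contraction on $L^2(\nu)$ with $U^*U=T_\nu$. The reproducing property gives $U^*=V_\nu$. Monotone convergence in (1) gives $U1=h_\nu$. Hence $\|h_\nu\|_{\mathcal G}=1$ and $h_\nu\le1$, and (1) then gives $h_\nu(y)\ge\nu k_y$.

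Next, $\mathrm{OT}_\varepsilon(\nu,\nu)=-2\varepsilon\,\nu\log h_\nu$. Weak duality at the potentials $-\varepsilon\log h_\nu$ and $-\varepsilon\log h_{\nu'}$ therefore yields $S_\varepsilon(\nu,\nu')\ge\varepsilon(1-\langle h_\nu,h_{\nu'}\rangle)$. This is the lower bound.

For the upper bound, glue an optimal entropic coupling to a $\mathcal W_2$-optimal coupling that changes one marginal. The relative entropy term is a mutual information, so it does not increase. The quadratic cost changes by at most $C\mathcal W_2$. Thus $\mathrm{OT}_\varepsilon$ is $C$-Lipschitz in each marginal. ∎

In particular,
$$\mathrm{tr}\,T=\|V_\mu\|_{\mathrm{HS}}^2=\int h^{-2}d\mu=\int\xi(y,y)\,d\mu(y).$$

Now let $R$ be a finite measure on a product of Polish spaces, with marginals $R_1,R_2$. Let $\alpha,\beta$ be probability measures on the two factors. For bounded $u,v$, put
$$L(u,v)=(\alpha-R_1)u+(\beta-R_2)v,\qquad\mathcal E(u,v)=R[(u\oplus v)^2].$$
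With $\Phi(x)=e^x-1-x$, define
$$G=\sup_{u,v}\{L(u,v)-R[\Phi(u\oplus v)]\},\qquad G_2=\sup_{u,v}\{L(u,v)-\tfrac12\mathcal E(u,v)\}.$$
Standard entropic duality, which is the Fenchel–Moreau theorem applied to the Donsker–Varadhan formula, reads
$$\inf_{\pi\in\Pi(\alpha,\beta)}\int\log\frac{d\pi}{dR}\,d\pi=1-R(1)+G.\tag{A.1}$$
Since $e^{-|x|}x^2\le2\Phi(x)\le e^{|x|}x^2$, every bounded pair satisfies
$$G\ge L(u,v)-\tfrac12e^{\|u\oplus v\|_\infty}\mathcal E(u,v).\tag{A.2}$$

The next lemma gives a matching upper bound without any control of the optimal potentials. Its proof adapts the slicing technique used for Sobolev inequalities (Bakry et al., 1995).

**Lemma A.2 (Quadratic approximation).** *Suppose $|d\alpha/dR_1-1|\le\delta$ and $|d\beta/dR_2-1|\le\delta$. Suppose also that one of the following holds.*

*(a) For some $\gamma>0$ and all bounded $u,v$,*
$$\mathcal E(u,v)\ge\gamma\inf_{c\in\mathbb R}\{R_1[(u-c)^2]+R_2[(v+c)^2]\}.$$

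*(b) $\alpha=\beta$, $R$ is symmetric, and $R(u\otimes u)\ge0$ for all bounded $u$. In this case set $\gamma=2$.*

*If $c_\delta:=e^{-2\sqrt\delta}-4\sqrt\delta/\gamma$ is positive, then $G\le G_2/c_\delta$.*

*Proof.* Let $\nu=R_1+R_2$ on the disjoint union of the factors. Let $w$ equal $u$ on the first factor and $-v$ on the second. Put $b=\sqrt\delta$ and
$$\chi_j(x)=\mathrm{sign}(x)\min\{(|x|-jb)_+,b\},\qquad j\ge0.$$
These functions are odd and nondecreasing, and they sum to $x$. Write $u_j,v_j,w_j$ for $\chi_j(u),\chi_j(v),\chi_j(w)$, and put $\mathcal E_j=\mathcal E(u_j,v_j)$.

We claim that we may assume
$$\nu(w_j^2)\le2\mathcal E_j/\gamma\qquad\text{for all }j.\tag{A.3}$$
In case (a), the objective is invariant under $(u+c,v-c)$, so we may take $w$ to have $\nu$-median zero. Each $w_j$ then has median zero. A mean and a median differ by at most one standard deviation, so $\nu(w_j^2)\le2\inf_c\nu[(w_j-c)^2]$. This gives (A.3).

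In case (b), symmetry and concavity allow us to take $u=v$. Then $\mathcal E_j\ge\nu(w_j^2)$, which is (A.3).

The terms $u_j\oplus v_j=\chi_j(u)-\chi_j(-v)$ all have the sign of $u\oplus v$ and are bounded by $2b$. A convex function vanishing at zero is superadditive on numbers of one sign. Therefore
$$R[\Phi(u\oplus v)]\ge\tfrac12e^{-2b}\sum_j\mathcal E_j.$$
Wherever $w_{j+1}\ne0$ we have $|w_j|=b$, so $|w_{j+1}|\le w_j^2/b$. By (A.3),
$$L(u_{j+1},v_{j+1})\le\delta\,\nu|w_{j+1}|\le2b\,\mathcal E_j/\gamma.$$
Summing over $j$ gives
$$L(u,v)-R[\Phi(u\oplus v)]\le L(u_0,v_0)-\tfrac12c_\delta\mathcal E_0\le G_2/c_\delta.\qquad∎$$

## B. Pathwise Differentiability of STE

*Proof of Thm. 3.1.* Under $P^{ts}$, the measure $Q_a(dy\mid x)P_X(dx)$ is multiplied by
$$\frac{\{1+ts(x,a,y)\}\{1+t\,\mathbb E[s\mid x]\}}{1+t\,\mathbb E[s\mid a,x]}.$$
Hence $P_a^{ts}=(1+tg_a+O(t^2))\mu$ uniformly, where $g_a=M_a^*s$ is bounded and has mean zero. Put $g=g_1-g_0=\Delta^*s$.

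Take $R=\xi\cdot(\mu\otimes\mu)$. Let $G^{aa'}$ denote $G$ for the marginals $\alpha=P_a^{ts}$ and $\beta=P_{a'}^{ts}$. By (1) and (A.1),
$$\varepsilon^{-1}\mathrm{OT}_\varepsilon(\alpha,\beta)=G^{aa'}-\alpha\log\Big(h\frac{d\alpha}{d\mu}\Big)-\beta\log\Big(h\frac{d\beta}{d\mu}\Big).$$
The last two terms are finite and cancel in the divergence. Thus
$$\mathscr S(P^{ts})=\varepsilon\big(G^{10}-\tfrac12G^{11}-\tfrac12G^{00}\big).$$

Write $u=p+q$ and $v=p-q$. Then $\frac12\mathcal E=\langle p,(I+T)p\rangle+\langle q,(I-T)q\rangle$. So the quadratic value in the direction $(g_a,g_{a'})$ is
$$H^{aa'}=\tfrac14\langle g_a+g_{a'},(I+T)^{-1}(g_a+g_{a'})\rangle+\sup_q\{\langle g_a-g_{a'},q\rangle-\langle q,(I-T)q\rangle\}.$$
Applying (A.2) to pairs $(tu,tv)$ shows that $\liminf t^{-2}G^{aa'}\ge H^{aa'}$. Lem. A.2(b) then gives $t^{-2}G^{aa}\to H^{aa}$. By the parallelogram identity,
$$\liminf_{t\to0}\frac{\mathscr S(P^{ts})}{\varepsilon t^2}\ge\sup_q\{\langle g,q\rangle-\langle q,(I-T)q\rangle\}-\tfrac14\langle g,(I+T)^{-1}g\rangle.\tag{B.1}$$

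**Sufficiency.** Under (HS), $\mathcal E(u,v)\ge(1-\theta_1)(\|u\|^2+\|v\|^2)$ whenever $\mu u=\mu v$. So Lem. A.2(a) applies, and $G_2$ is a continuous quadratic form of the marginal perturbations in $L^2_0(\mu)$. Thus $t^{-2}G^{10}\to H^{10}$, and (B.1) holds as a limit, with equality. Its right side is
$$\tfrac14\langle g,\{(I-T)^{-1}-(I+T)^{-1}\}g\rangle=\tfrac12\langle g,T(I-T^2)^{-1}g\rangle.$$
This proves (2). The kernel is square-integrable because $\Delta$ is bounded.

**Necessity.** Without assuming (HS), take $q=g/2$ in (B.1) and use $(I+T)^{-1}\preceq I$. This gives
$$\liminf_{t\to0}t^{-2}\mathscr S(P^{ts})\ge\tfrac\varepsilon4\langle s,\Delta T\Delta^*s\rangle.\tag{B.2}$$
Under (R), $\|\Delta f\|^2\ge c\,\mathrm{Var}_\mu(f)$, so $\Delta$ has a bounded left inverse on $L_0^2(\mu)$. If (HS) fails, $\Delta T\Delta^*$ is therefore not Hilbert–Schmidt. By (B.2), a second-order EIF would be a Hilbert–Schmidt operator dominating $\frac\varepsilon2\Delta T\Delta^*\succeq0$. This is impossible. ∎

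*Proof of Thm. 4.3.* We use a random-sign mixture, as in Ingster and Suslina (2003). The operator $\Delta T\Delta^*$ is not Hilbert–Schmidt, and scores are dense in $L_0^2(P)$. So its compressions to finite-dimensional spaces of scores have arbitrarily large Hilbert–Schmidt norm.

Take such a compression, with eigenvalues $l_j\ge0$ and orthonormal eigenvectors $s_j$. For $c>0$ and signs $\sigma_j$, put
$$s_\sigma=\sum_j\sigma_jb_js_j,\qquad b_j^2=c\,l_j/|l|_2 .$$
By (B.2), $\liminf_n n\mathscr S(P^{s_\sigma/\sqrt n})\ge\varepsilon c|l|_2/4$ for every $\sigma$.

For large $n$, consider the uniform mixture over $\sigma$ of the laws of $2n$ observations. Its likelihood ratio with respect to $P^{\otimes 2n}$ has second moment
$$\mathbb E_{\sigma,\sigma'}\big(1+\langle s_\sigma,s_{\sigma'}\rangle/n\big)^{2n}\le\prod_j\cosh(2b_j^2)\le e^{2c^2}.$$
Choose $c$ so that $e^{2c^2}-1\le\delta^2$. The total variation distance is then at most $\delta$. Finally, choose the compression so that $\varepsilon c|l|_2/4>M$. ∎

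## C. One-Step Estimator of STE

For a symmetric kernel $g$, Hoeffding's variance formula gives
$$\mathbb E(n\mathbb U_ng)^2\le n^2(P^{\otimes2}g)^2+4n\Big\|\int g(\cdot,z)\,dP(z)\Big\|_{L^2(P)}^2+4\|g\|^2_{L^2(P\otimes P)}.\tag{C.1}$$
For variables indexed by $n$ and a truncation level $J$, we write $X_{n,J}=o_*(1)$ if $\lim_J\limsup_n\Pr(|X_{n,J}|>c)=0$ for every $c>0$.

Write $\hat h=h_{\hat\mu}$ and $\hat A=(I-\hat C^2)^{-1}$. Since $\hat h\le1$, we have $0\le\hat\xi\le(1+\tau)^{-2}\xi_{\hat\mu}$. The norm of $\hat C$ is at most that of the kernel $\hat\xi$ on $L^2(\hat\mu)$. So $\|\hat C\|\le(1+\tau)^{-2}$ and $I\preceq\hat A\preceq(C/\tau)I$.

The unit ball of $\mathcal G$ is bounded in $C^m(\mathbb R^d)$ and contains $\hat h$. The quotient rule gives
$$\sup_y\|\hat\phi(y)\|\le\tau^{-1},\qquad\mathrm{Lip}(\hat\phi)\le C\tau^{-2},\qquad\sup_{\|g\|_{\mathcal G}\le1}\|\langle\hat\phi(\cdot),g\rangle\|_{C^m}\le C\tau^{-m-1}.\tag{C.2}$$

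We give the proofs under the first alternative in (N). Lem. A.1 then yields $\|\hat h-h\|_\infty=o_p(\tau)$. With probability tending to one, therefore,
$$h\le\hat h+\tau\le h+2\tau\quad\text{on }\mathbb R^d.\tag{C.3}$$

Under the second alternative, $h$ and $\hat h$ are bounded below on every fixed ball, by Lem. A.1. After multiplying $\hat\phi$ by a smooth cutoff, (C.2) holds without the powers of $\tau$. Uniform convergence of $\hat h+\tau$ to $h$ replaces (C.3), and the proofs are otherwise unchanged.

**Lemma C.1 (Consistency of the kernel).** *Under the conditions of Thm. 4.1, $\|\hat A\|=O_p(1)$ and $\|\hat\ell-\ddot{\mathscr S}_P\|_{L^2(P\otimes P)}=o_p(1)$.*

*Proof.* By (C.3), (HS) and dominated convergence, $\hat\xi\to\xi$ in $L^2(\mu\otimes\mu)$ in probability. Define $\hat V:\mathcal G\to L_0^2(\mu)$ by $\hat Vg=\langle\hat\phi(\cdot)-\mu\hat\phi,g\rangle$. The kernel of $\hat V\hat V^*$ is $\hat\xi$ centered in both arguments. It therefore converges in Hilbert–Schmidt norm to $T_0$, the restriction of $T$ to $L_0^2(\mu)$.

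The operator $\tilde C=\hat V^*\hat V=\mathrm{Cov}_\mu(\hat\phi)$ thus has norm $\theta_1+o_p(1)$. By (C.2),
$$\|\hat C-\tilde C\|\le C\tau^{-3}\mathcal W_2(\hat\mu,\mu)=o_p(1).$$
Hence $\|\hat A\|=O_p(1)$ and $\|\hat A-(I-\tilde C^2)^{-1}\|=o_p(1)$.

Every bounded operator $D$ satisfies $\|\hat VD\hat V^*\|_{\mathrm{HS}}\le\|D\|\,\|\hat V\hat V^*\|_{\mathrm{HS}}$. So, in Hilbert–Schmidt norm,
$$\hat V\hat A\hat V^*=\hat V\hat V^*\{I-(\hat V\hat V^*)^2\}^{-1}+o_p(1)=T_0(I-T_0^2)^{-1}+o_p(1).$$
Multiply by $\varepsilon\Delta$ on the left and by $\Delta^*$ on the right. Since $\Delta1=0$, we find that the kernel $\varepsilon\langle\Delta\hat\phi(z),\hat A\Delta\hat\phi(z')\rangle$ converges to $\ddot{\mathscr S}_P$.

It remains to replace $\Delta$ by $\hat\Delta$. By (C.2), both $\Delta\hat\phi$ and $\hat\Delta\hat\phi$ are bounded by $C/\tau$, and their $L^2(P)$ distance is at most $C\tau^{-m-1}(\delta_e+\delta_Q)$. The replacement changes the kernel by $O_p(\tau^{-m-2}\delta_n)=o_p(1)$. ∎

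*Proof of Thm. 4.1.* A direct calculation gives the doubly robust identity
$$P\hat M_af-P_af=\int\Big(\frac{e(a\mid x)}{\hat e(a\mid x)}-1\Big)(Q_af-\hat Q_af)(x)\,dP_X(x).$$
By (C.2) and the Cauchy–Schwarz inequality,
$$\|P\hat\Delta\hat\phi-(P_1-P_0)\hat\phi\|_{\mathcal G}\le C\tau^{-m-1}\delta_e\delta_Q=o_p(\tau n^{-1/2}).\tag{C.4}$$
Under the null, it follows that $P^{\otimes2}\hat\ell=o_p(n^{-1})$ and $\sup_z|\int\hat\ell(z,\cdot)\,dP|=o_p(n^{-1/2})$.

Apply (C.1) to $\hat\ell-\ddot{\mathscr S}_P$, conditionally on the first sample. With Lem. C.1, this gives
$$n\mathscr U_n=\tfrac n2\mathbb U_n\ddot{\mathscr S}_P+o_p(1).$$
In particular, $\overline{\mathscr S}=\mathscr U_n$ with probability tending to one. By (C.1) and the law of large numbers,
$$n\mathbb U_n\ddot{\mathscr S}_P=\sum_{j\le J}\lambda_j\{(\sqrt n\,\mathbb P_n\psi_j)^2-1\}+o_*(1).$$
The central limit theorem gives the null limit.

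The laws of the data under $P^{s/\sqrt n}$ are contiguous to those under $P$, so the $o_p$ and $o_*$ statements persist. Le Cam's third lemma shifts the limit of $\sqrt n\,\mathbb P_n\psi_j$ by $\langle s,\psi_j\rangle$, which gives $\Lambda_s$. Its mean is $\frac12\langle s,\ddot{\mathscr S}_Ps\rangle$, and Thm. 3.1 completes the proof. ∎

*Proof of Thm. 4.2.* **Part 1.** Let $\ell^J=\sum_{j\le J}\lambda_j\psi_j\otimes\psi_j$. Replacing $\hat\ell$ by $\ell^J$ in the bootstrap statistic causes an error with conditional second moment
$$\frac1{2(n-1)^2}\sum_{i\ne j}(\hat\ell-\ell^J)^2(Z_i,Z_j).$$
This is $o_*(1)$ by Lem. C.1 and Markov's inequality.

Given the data, the vector $(n^{-1/2}\sum_iN_i'\psi_j(Z_i))_{j\le J}$ is Gaussian, with covariance tending to the identity. Also $n^{-1}\sum_iN_i'^2\psi_j(Z_i)^2\to1$. So the bootstrap law converges in probability to the law of $\Lambda_0$. That law is continuous and its support is an interval. Hence $\hat q$ converges to its $(1-\alpha)$-quantile, under $P$ and under contiguous alternatives.

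The level statement follows. The power bound is Chebyshev's inequality together with
$$\mathrm{Var}(\Lambda_s)=\tfrac12\sum_j\lambda_j^2+\sum_j\lambda_j^2\langle s,\psi_j\rangle^2\le\tfrac12\sum_j\lambda_j^2+2\lambda_1\mathbb E\Lambda_s.$$

**Part 2.** The bounds (C.2)–(C.4) use neither (HS) nor the null. Since $|\hat\ell|\le C\tau^{-3}$ and $\hat A\succeq I$, we have $\hat q\le C\tau^{-3}$ and
$$\mathscr U_n\ge\tfrac\varepsilon2\|P\hat\Delta\hat\phi\|_{\mathcal G}^2-O_p(\tau^{-3}n^{-1/2}).$$
By (C.3), (C.4) and dominated convergence, $\langle P\hat\Delta\hat\phi,k_x\rangle\to(P_1-P_0)(k_x/h)$ for each $x$. By uniqueness of Laplace transforms, this limit is nonzero for some $x$. Since $\tau\ge1/\log n$, the statistic $\mathscr U_n$ is bounded away from zero with probability tending to one. Both claims follow. ∎

## D. Plug-In Estimators of STE

By passing to subsequences and conditioning on the first sample, we may treat the nuisance estimators as deterministic, with $o(1)$ in (W). The law of $Y$ is at most $2\mu$, a fact we use throughout. For vectors, $|\cdot|_2$ is the unnormalized Euclidean norm, and $\|\cdot\|_F$ denotes the Frobenius norm.

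### D.1. Expansion of the weights

**Lemma D.1 (Row averages).** *Suppose $g_n\to g$ in $L^2(P\otimes P)$ and $\|\int g_n(\cdot,z)\,dP(z)\|_{L^2(P)}=o(n^{-1/2})$. Put $\bar g_i=(n-1)^{-1}\sum_{j\ne i}g_n(Z_i,Z_j)$. Then $\limsup_n\mathbb E|\bar g|_2^2\le\|g\|^2$ and $|\bar g|_\infty=o_p(1)$.*

*Proof.* Conditioning on $Z_i$ gives $\mathbb E\bar g_i^2\le\|g_n\|^2/(n-1)+o(1/n)$, which is the first claim.

The limit $g$ is centered in its second argument. Approximate it in $L^2$ by a bounded kernel $g'$ with the same property. The row averages of $g'$ are uniformly $o_p(1)$, by Hoeffding's inequality and a union bound. The first claim, applied to $g_n-g'$, makes the remainder arbitrarily small. ∎

**Lemma D.2 (Weights).** *There are uniformly bounded functions $w_a$, converging in $L^2(P)$ to $1\{A=a\}/e(a\mid X)$, with the following properties.*

1. *$P[w_af(Y)]=\mu[(1+b_a)f]$ for all $f\in L^2(\mu)$, where $\|b_a\|_{L^2(\mu)}=o(n^{-1/2})$.*
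2. *$nW^a_j=w_a(Z_j)(1+\delta_j^a)$, where $|\delta^a|_2=O_p(1)$ and $|\delta^a|_\infty=o_p(1)$.*
3. *$\sum_jW_j^af(Y_j)=\mathbb P_nM_af+o_p(n^{-1/2})$ for every $f\in L_0^2(\mu)$.*

*Proof.* Put $d_a(y)=\int p_a(z)\hat r_a(x,y)\,dP(z)$ and $w_a(Z)=p_a(Z)/d_a(Y)$. Since $\int\hat r_a(x,y)\,dP_X(x)=1$, we have $\eta\le d_a\le1/\eta$. By (W), $d_a\to1$ in $L^2(\mu)$. Part 1 holds with
$$b_a(y)=\frac1{d_a(y)}\int\Big(\frac{e(a\mid x)}{\hat e(a\mid x)}-1\Big)(r_a-\hat r_a)(x,y)\,dP_X(x),$$
whose norm is at most $C\delta_e\delta_r$.

The right side of (3) equals $w_a(Z_j)(1+\bar g_j')/(1+\bar g_j'')$, where
$$g_n'(z,z')=\hat r_a(x',y)-1,\qquad g_n''(z,z')=p_a(z')\hat r_a(x',y)/d_a(y)-1.$$
Both kernels are centered in $z'$ and converge in $L^2$. By Lem. D.1, the ratio equals $1+\bar g_j'-\bar g_j''$, up to a vector of Euclidean norm $o_p(1)$. The normalizing sum is $n\{1+O_p(n^{-1/2})\}$. This proves part 2.

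For bounded mean-zero $f$, the unnormalized weighted average of $f$ is, up to $o_p(n^{-1/2})$,
$$\mathbb P_n(w_af)+\mathbb U_n\big[w_a(z)f(y)\,\hat r_a(x',y)\{1-p_a(z')/d_a(y)\}\big].$$
This kernel is bounded in $L^2$ and integrates to zero in $z'$. Its integral in $z$ converges in $L^2(P)$ to $\{1-1\{A=a\}/e(a\mid X)\}Q_af(X)$. Hoeffding's decomposition and part 1 give part 3 for bounded $f$.

For general $f\in L_0^2(\mu)$, we have
$$\sqrt n\Big|\sum_jW_j^af(Y_j)\Big|\le\sqrt n|\mathbb P_n(w_af)|+C|\delta^a|_2(\mathbb P_nf^2)^{1/2}.$$
Both $\sqrt n\,\mathbb P_n(w_af)$ and $(\mathbb P_nf^2)^{1/2}$ have second moment at most $C\|f\|^2$. Approximation by bounded functions finishes the proof. ∎

### D.2. Proof of Thm. 4.4, parts 1 and 2

Let $\mathbf K$ be the matrix $(\xi(Y_i,Y_j))$, with its diagonal set to zero in part 1. Put
$$\xi^J=1+\sum_{l\le J}\theta_lf_l\otimes f_l,\qquad\mathbf E=\mathbf K-(\xi^J(Y_i,Y_j))_{ij}.$$
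Let $\mathbf E^o$ be the off-diagonal part of $\mathbf E$. Its entries are values of $\zeta=\xi-\xi^J$. This kernel is $\mu$-centered in each argument, and its $L^2$ norm tends to zero as $J\to\infty$. We identify functions with their vectors of sample values.

**Step 1: Control the spectral remainder.** We claim that, for $a,a'\in\{0,1\}$,
$$n^{-1}\|\mathbf E\|_F=o_*(1),\qquad|\mathbf EW^a|_2=o_*(1),\qquad n(W^a)^\top\mathbf E^oW^{a'}=o_*(1).\tag{D.1}$$
The diagonal entries of $\mathbf E$ are i.i.d. and integrable, using (TC) in part 2. Hence $\sum_i\mathbf E_{ii}^2\le\max_i|\mathbf E_{ii}|\sum_i|\mathbf E_{ii}|=o_p(n^2)$. Also $\mathbb E\|\mathbf E^o\|_F^2\le4n^2\|\zeta\|^2$. This proves the first claim.

By Lem. D.2(1), Lem. D.1 applies to $\zeta(y,y')w_a(z')$ and gives $n^{-1}|\mathbf E^ow_a|_2=o_*(1)$.

The kernel $w_a(z)w_{a'}(z')\zeta(y,y')$ has mean $o(n^{-1})$ and conditional means of $L^2$ norm $o(n^{-1/2})$. Applying (C.1) to its symmetrization gives $n^{-1}w_a^\top\mathbf E^ow_{a'}=o_*(1)$.

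Finally, $|nW^a-w_a|_2=O_p(1)$ and $|W^a|_\infty=O_p(1/n)$. The other two claims in (D.1) follow by the Cauchy–Schwarz inequality.

**Step 2: Expand one transport cost.** Let $\alpha=W^a$, $\beta=W^{a'}$ and $R_{ij}=\alpha_i\beta_j\mathbf K_{ij}$. The marginals of $R$ are $(1+\rho)\alpha$ and $(1+\rho')\beta$, where
$$\rho=\sum_{l\le J}\theta_l(\beta f_l)f_l+\mathbf E\beta,\qquad\rho'=\sum_{l\le J}\theta_l(\alpha f_l)f_l+\mathbf E\alpha.$$
By Lem. D.2, $\alpha f_l$ and $\beta f_l$ are $O_p(n^{-1/2})$. Square-integrability gives $\max_i|f_l(Y_i)|=o_p(\sqrt n)$. Since $\rho$ and $\rho'$ do not depend on $J$, (D.1) implies
$$|\rho|_\infty+|\rho'|_\infty=o_p(1),\qquad\|\rho\|_{L^2(\alpha)}+\|\rho'\|_{L^2(\beta)}=O_p(n^{-1/2}).\tag{D.2}$$

In the notation of Appx. A, $L(u,v)=-\alpha(\rho u)-\beta(\rho'v)$. By shift invariance we may impose $\alpha u=\beta v$. Write $\|(u,v)\|^2=\alpha(u^2)+\beta(v^2)$ and define
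$$L^J=-\sum_{l\le J}\theta_l\{(\beta f_l)\,\alpha(uf_l)+(\alpha f_l)\,\beta(vf_l)\},$$
$$\mathcal E^J=\|(u,v)\|^2+2(\alpha u)(\beta v)+2\sum_{l\le J}\theta_l\,\alpha(uf_l)\,\beta(vf_l).$$
By (D.1) and (D.2), uniformly in $(u,v)$,
$$|L-L^J|\le o_*(1)\,n^{-1/2}\|(u,v)\|,\qquad|\mathcal E-\mathcal E^J|\le o_*(1)\,\|(u,v)\|^2.\tag{D.3}$$

By Lem. D.2 and the law of large numbers, the Gram matrices of $1,f_1,\dots,f_J$ under $\alpha$ and $\beta$ tend to the identity. So $\mathcal E^J\ge(1-\theta_1-o_p(1))\|(u,v)\|^2$. By (D.2) and (D.3), Lem. A.2(a) applies with probability tending to one, with $\gamma=(1-\theta_1)/2$ and $\delta=o_p(1)$. Hence $G\le(1+o_p(1))G_2$.

The maximizers of both quadratic problems have norm $O_p(n^{-1/2})$. So (D.3) gives
$$G_2=\max(L^J-\tfrac12\mathcal E^J)+o_*(1)/n.$$
The maximizer of the truncated problem lies in the span of $1,f_1,\dots,f_J$, with coefficients $O_p(n^{-1/2})$. Its supremum norm over the sample is therefore $o_p(1)$. Using it in (A.2) gives the matching lower bound for $G$.

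Replacing the Gram matrices by the identity changes the truncated maximum by $o_p(1/n)$. The problem then separates into one two-dimensional problem for each $l$, and we obtain
$$G=\sum_{l\le J}\frac{\theta_l^2}{2(1-\theta_l^2)}\big\{(\alpha f_l)^2+(\beta f_l)^2-2\theta_l(\alpha f_l)(\beta f_l)\big\}+\frac{o_*(1)}n.\tag{D.4}$$

**Step 3: Combine the three costs.** By (1) and (A.1), the transport cost from $\alpha$ to $\beta$ is
$$\varepsilon\{1-\alpha^\top\mathbf K\beta+G-\alpha\log h-\beta\log h\}.$$
This holds in both parts, since a zero diagonal in $\mathbf K$ imposes exactly the constraint $\pi_{ii}=0$.

Let $S_n$ denote the relevant estimator and put $D=W^1-W^0$. Then
$$S_n/\varepsilon=\tfrac12D^\top\mathbf KD+G^{10}-\tfrac12G^{11}-\tfrac12G^{00}.$$
By (D.4), the last three terms sum to $\frac12\sum_{l\le J}\theta_l^3(1-\theta_l^2)^{-1}(Df_l)^2+o_*(1)/n$. By (D.1),
$$D^\top\mathbf KD=\sum_{l\le J}\theta_l(Df_l)^2+\sum_iD_i^2\mathbf E_{ii}+o_*(1)/n.$$
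Put $\omega(Z)=1/e(A\mid X)$. Lem. D.2 now yields
$$nS_n=\frac12\sum_{l\le J}\kappa_l(\sqrt n\,\mathbb P_n\Delta f_l)^2+\frac\varepsilon2\mathbb E[\omega(Z_1)^2\mathbf E_{11}]+o_*(1).$$
Comparing this with (2), by means of (C.1), gives
$$nS_n=\frac n2\mathbb U_n\ddot{\mathscr S}_P+\frac12\sum_{l\le J}\kappa_l\|\Delta f_l\|^2+\frac\varepsilon2\mathbb E[\omega(Z_1)^2\mathbf E_{11}]+o_*(1).\tag{D.5}$$

In part 1, $\mathbf E_{11}=-\xi^J(Y_1,Y_1)$. The deterministic terms in (D.5) then converge to
$$b_P=-\frac\varepsilon2\|\omega\|^2+\frac12\sum_l\big\{\kappa_l\|\Delta f_l\|^2-\varepsilon\theta_l\|\omega f_l\|^2\big\},\tag{D.6}$$
with norms in $L^2(P)$. To see that this series converges, note that $\kappa_l-\varepsilon\theta_l=O(\theta_l^3)$ and
$$\|\omega f\|^2-\|\Delta f\|^2=\sum_a\int\frac{(Q_af)^2}{e(a\mid\cdot)}\,dP_X-\|Q_1f-Q_0f\|^2.$$
Condition (W) gives $\sum_l\|Q_af_l\|^2\le\|r_a\|^2<\infty$, so the convergence is absolute.

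In part 2, $\mathbf E_{11}=(\xi-\xi^J)(Y_1,Y_1)$. The singular value decomposition of $V_\mu$ shows that this function is nonnegative, with $\mu$-integral $\sum_{l>J}\theta_l\to0$. The deterministic terms in (D.5) therefore converge to $\frac12\sum_l\kappa_l\|\Delta f_l\|^2=\frac12\sum_j\lambda_j$.

Both parts now follow from $\frac n2\mathbb U_n\ddot{\mathscr S}_P\xrightarrow{d}\Lambda_0$. ∎

### D.3. Proof of Thm. 4.4, part 3

Restrict to the affine hull of the support of $\mu$, so that the convex hull of the support has a nonempty interior $O$. Let $\alpha$ and $\beta$ be the empirical laws of the treated and control arms. Condition on the treatments and on the control outcomes. Almost surely, $\mathcal W_2(\beta,\mu)\to0$ and the treated arm has size $n_1\asymp n$. By Lem. A.1, $h_\beta\to h$ uniformly.

For $g\in\mathcal G$, Lem. A.1(1) gives the identity
$$(\alpha-\beta)\frac g{h_\beta}=\langle g,h_\alpha-h_\beta\rangle+\alpha\Big[\frac g{h_\beta}\,\frac{h_\alpha-h_\beta}{h_\alpha}\Big].$$
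Since $V_\alpha$ is a contraction,
$$|(\alpha-\beta)(g/h_\beta)|\le\big(\|g\|_{\mathcal G}+\|g/h_\beta\|_{L^2(\alpha)}\big)\|h_\alpha-h_\beta\|_{\mathcal G}.\tag{D.7}$$

Each $x\in O$ is interior to the convex hull of finitely many support points. Take small balls $B_i$ around these points. For every $y$, some $B_i$ satisfies $\langle y,y'-x\rangle\ge0$ for all $y'\in B_i$. On that ball $k(y,y')\ge c\,k(y,x)$, with $c>0$ independent of $y$. Hence
$$h_\beta(y)\ge\beta k_y\ge c\min_i\beta(B_i)\,k_x(y).$$
So the functions $k_x/h_\beta$ are uniformly bounded for large $n$.

Functions in $\mathcal G$ are analytic, so the span of $\{k_x:x\in O\}$ is dense in $\mathcal G$. Choose an orthonormal basis $(g_j)$ within this span, and fix $J$. For $j\le J$, the functions $g_j/h_\beta$ converge boundedly to $g_j/h$. Therefore
$$\big(\sqrt{n_1}(\alpha-\mu)(g_j/h_\beta)\big)_{j\le J}\xrightarrow{d}N^J\sim\mathcal N(0,\Gamma_J),$$
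where $\|\Gamma_J\|\le1$ and $\mathrm{tr}\,\Gamma_J\ge\sum_{j\le J}\|V_\mu g_j\|^2-1$.

With probability tending to one, $\|g/h_\beta\|_{L^2(\alpha)}\le2\|g\|_{\mathcal G}$ on the span of $g_1,\dots,g_J$. By (D.7), $3\sqrt{n_1}\|h_\alpha-h_\beta\|_{\mathcal G}$ then dominates the norm of a nonrandom translate of the displayed vector. Anderson's inequality gives, for each $M$,
$$\limsup_n\Pr\big(3\sqrt{n_1}\|h_\alpha-h_\beta\|_{\mathcal G}\le M\big)\le\Pr(|N^J|\le M).$$
Because (TC) fails, $\mathrm{tr}\,\Gamma_J\to\infty$. The variable $|N^J|^2$ has mean $\mathrm{tr}\,\Gamma_J$ and variance at most $2\,\mathrm{tr}\,\Gamma_J$, so the right side tends to zero as $J\to\infty$. Lem. A.1(3) completes the proof. ∎

## E. Tail Conditions

*Proof of Prop. 3.2.* Put $\sigma=h^{-2}\mu$. Then (TC) says that $\sigma$ is finite, and (HS) says that $\iint k^2\,d\sigma\,d\sigma<\infty$.

We construct examples from a finite measure $\mathsf m$ with finite second moment. Put $H(y)=\mathsf m k_y$ and let $\mu\propto H\,\mathsf m$. After normalization, $k\cdot(\mathsf m\otimes\mathsf m)$ is a self-coupling of $\mu$ of the product form described in Sec. 2. It is therefore optimal, and
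$$\sigma=\mathsf m/H.\tag{E.1}$$

**Part 1.** By Lem. A.1 and Jensen's inequality, $h(y)\ge\mu k_y\ge c\,e^{-|y-\bar y|^2/2\varepsilon}$. This proves the moment criterion.

For a Gaussian law, work coordinatewise in an eigenbasis of its covariance, on its support. If $\mathsf m$ is Gaussian with variance $v$, then $\mu$ has precision $v^{-1}+(v+\varepsilon)^{-1}$, which takes every positive value. By (E.1), $\sigma$ has precision $v^{-1}-(v+\varepsilon)^{-1}>0$, so it is finite.

**Part 2.** On a line, take $y_0=0$ and $y_j=j!$ for $j\ge1$. Give these points masses $\mathsf m_0=1$ and $\mathsf m_j=k(y_j,y_{j-1})$. Then
$$\mathsf m_j\le H(y_j)\le\mathsf m_j\sum_{i<j}\mathsf m_i+\sum_{i\ge j}\mathsf m_i\le C\mathsf m_j.$$
Hence $\sigma\{y_j\}\ge1/C$ for all $j$, and (HS) fails. On the other hand, $\mu\{y_j\}\asymp\exp\{-(1-1/j)^2y_j^2/\varepsilon\}$, which gives the stated moments.

**Part 3.** We use Carleman's inequality (Dunford and Schwartz, 1963, Sec. XI.6). If $B$ is Hilbert–Schmidt with eigenvalues $z_j$ and $I-B$ is invertible, then
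$$\Big\|\prod_j(1-z_j)e^{z_j}\,(I-B)^{-1}\Big\|\le\exp\{\tfrac12(1+\|B\|_{\mathrm{HS}}^2)\}.$$

Under (HS), $\sum_F\sigma(F)^2<\infty$, where $F$ ranges over the unit lattice cubes. For $b\ge1$, put $\chi(y)=b\min(|y|,r)$ and $B=e^\chi Te^{-\chi}$. Group pairs of cubes by their displacement and apply the Cauchy–Schwarz inequality. This gives
$$\|B\|_{\mathrm{HS}}^2\le e^{\varepsilon b^2}\iint e^{-(|y-y'|-\varepsilon b)^2/\varepsilon}\,d\sigma\,d\sigma\le Cb^de^{\varepsilon b^2}.$$

The operator $B$ is similar to $T$. As $z\uparrow1$, $(1-z)(I-zB)^{-1}$ tends to the rank-one operator $e^\chi\otimes e^{-\chi}$. Also $\prod_l(1-\theta_l)e^{\theta_l}>0$. Carleman's inequality for $zB$ therefore yields
$$\|e^\chi\|_{L^2(\mu)}\|e^{-\chi}\|_{L^2(\mu)}\le C\exp(Cb^de^{\varepsilon b^2}).$$
The first factor is at least $e^{br}\mu(|y|>r)^{1/2}$. The second is at least $e^{-b\int|y|d\mu}$, by Jensen's inequality.

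Take $b=\sqrt{c\log r/\varepsilon}$ with $0<c<1$. Then
$$\log\mu(|y|>r)\le-2r\sqrt{c\log r/\varepsilon}+o(r).$$
Letting $c\uparrow1$ proves the claim.

**Part 4.** Take $\mathsf m(dy)=e^{-v(y)}dy$ with $v(y)=\frac K2|y|\sqrt{\log(e+|y|)}$. Then
$$e^{v(y)}H(y)=\int\exp\{-|u|^2/2\varepsilon+v(y)-v(y+u)\}\,du.$$
Let $|y|\to\infty$. Uniformly over $|u|\le\log|y|$, we have $v(y+u)-v(y)=\nabla v(y)\cdot u+o(1)$. The remaining region is negligible, since $v(y)-v(y+u)\le C|u|\sqrt{\log|y|}$.

The integral is thus of order $e^{\varepsilon|\nabla v(y)|^2/2}$, and $|\nabla v(y)|^2=\frac{K^2}4\log|y|+O(1)$. It follows that $\mu\propto H\,\mathsf m$ has the stated log-density. By (E.1), $\sigma$ has density of order $(1+|y|)^{-\varepsilon K^2/8}$.

So $\sigma$ is finite exactly when $\varepsilon K^2>8d$. Moreover,
$$\iint k^2\,d\sigma\,d\sigma\asymp\int(1+|y|)^{-\varepsilon K^2/4}\,dy,$$
which is finite exactly when $\varepsilon K^2>4d$. ∎
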